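\documentclass[fleqn,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{thm}{Theorem}
\theoremstyle{definition}
\newtheorem{ass}{Assumption}
\newtheorem{prob}{Problem}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\eu}{\mathrm{e}}
\newcommand{\RE}{\mathbb{R}}
\newcommand{\rd}{\mathrm{d}}

\title{An Elementary Convergence Proof for \\ Dominant-Pole Sub-Predictors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This article gives a short proof of a theorem of Rojas-Ricca, Casta\~nos, and Mondi\'e. For a single-output
triangular system with a globally Lipschitz nonlinearity and a constant input delay $h>0$, the theorem states
that a long enough chain of high-gain sub-predictors, tuned by multiplicity-induced dominance, asymptotically
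predicts the state. We show that the vector gain in the theorem equals $\eu^{A-KC}K$ for an ordinary
pole-placement gain $K$. One change of variables then splits the linear error dynamics into a stable delay-free
equation and a scalar convolution equation whose kernel has mass less than one. The proof is self-contained.
It needs no root location for quasipolynomials, no Lyapunov-Krasovskii functionals, and no theory of
input-to-state stability. It also gives an explicit sufficient number of sub-predictors and an exponential rate.
\end{abstract}

\section{Introduction}

Transport, communication, and computation all put delays between a controller and its plant. The classical
remedy is to base the control on a forecast of the state, as in the predictor of \cite{smith1957}, in finite
spectrum assignment \citep{manitius1979}, and in the reduction method of \cite{artstein1982}. The forecast can
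also be generated by an observer that runs ahead of the plant. When the delay is too long for one such observer,
it can be shared among a chain of them \citep{germani2002,najafi2013}. For nonlinear triangular systems, chains
of this kind have been built from the high-gain observer of \cite{gauthier1992}; see \cite{ahmed2012} and
\cite{cacace2014b}.

\cite{rojas2023} tune such a chain by \emph{multiplicity-induced dominance} (MID), the property that a
characteristic root of high multiplicity is, in suitable cases, the rightmost one \citep{mazanti2021,balogh2022}.
Their vector gain $L^\star$ is given by an explicit double sum. Their main theorem asserts that, for globally
Lipschitz nonlinearities, a long enough chain with this gain solves the prediction problem. The proof imports
a dominance theorem from \cite{rojas2022} and combines it with several results on \emph{input-to-state stability}
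(ISS) of time-delay systems.

A separate line of work multiplies a delay-free gain by the exponential of the closed-loop matrix. This is the
partial spectrum assignment of \cite{cacace2014a} and the pseudo-predictor feedback of \cite{zhou2014}; cascades
of closed-loop predictors for nonlinear systems are studied by \cite{cacace2016}. For linear systems with such
gains, stability reduces to that of an integral equation, and it is enough that the kernel have norm less than one.

The aim of this article is to prove the theorem of \cite{rojas2023} by connecting the two designs. We observe
that $L^\star$ is itself a gain of the second kind, and that the associated kernel is a probability density
multiplied by a decaying exponential. The kernel condition therefore holds in every dimension, and the theorem
follows from variation of constants and the triangle inequality. The reduction to an integral equation and the
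high-gain scaling are borrowed from the works above. Our contribution is the identification of $L^\star$ and the
proof that results from it. Like the original proof, ours takes the delay to be positive; the delay-free case is
discussed in Remark~\ref{rem:zero}.

Section~\ref{sec:problem} describes the plant, the predictors, and the gain. Section~\ref{sec:predictor} states
the two facts on which the argument rests and proves the main result. Section~\ref{sec:discussion} compares the
proof with earlier ones, and Section~\ref{sec:example} works out a second-order example. The auxiliary statements
are proved in the appendix, after the conclusions.

\section{Preliminaries and Problem Formulation} \label{sec:problem}

This section fixes the setting, which is that of \cite{rojas2023}.

\subsection{Notation}

We write $\norm{\cdot}$ for the Euclidean norm and for the matrix norm it induces. For $\lambda>0$, the dilation
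with weights $r=[1,\ldots,n]$ is the matrix $\Lambda=\operatorname{diag}(\lambda,\lambda^2,\ldots,\lambda^n)$.
Once a rate $\alpha>0$ has been fixed, we put
\[
    \norm{f}_T=\sup_{0\le\tau\le T}\eu^{\alpha\tau}\norm{f(\tau)} \;, \quad T\ge0 \;.
\]
If $f$ is continuous on $[-1,\infty)$, then $\norm{f}_T$ is finite and, separating the cases $\tau\ge\theta$ and
$\tau<\theta$,
\begin{equation} \label{eq:shift}
    \norm{f(\cdot-\theta)}_T\le\eu^{\alpha\theta}\Big(\norm{f}_T+\max_{[-1,0]}\norm{f}\Big) \;,
    \quad 0\le\theta\le1 \;.
\end{equation}
The letter $c$ denotes finite constants that may depend on the solution at hand and change from line to line,
but never depend on $T$ or on time.

\subsection{Problem statement}

The plant is
\begin{equation} \label{eq:plant}
    \dot x(t)=Ax(t)+\varphi(x(t),u(t-h)) \;, \qquad y(t)=Cx(t) \;, \qquad t\ge0 \;,
\end{equation}
with state in an invariant domain $\Omega\subset\RE^n$, a constant delay $h>0$, and a measurable input
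$u:[-h,\infty)\to U\subset\RE^m$. Here $Ax=[x_2,\ldots,x_n,0]^\top$ and $Cx=x_1$. The field $\varphi$ is
\emph{triangular}: its $i$th entry depends only on $x_1,\ldots,x_i$ and $u$. This is the canonical form of
uniformly observable systems.

\begin{ass} \label{ass:Lipschitz}
    The field $\varphi$ extends to a triangular field on $\RE^n\times U$, also written $\varphi$, such that
    $\norm{\varphi(\hat x,u)-\varphi(x,u)}\le\gamma_\varphi\norm{\hat x-x}$ for some $\gamma_\varphi\ge0$ and all
    $\hat x,x\in\RE^n$, $u\in U$.
\end{ass}

For an integer $N\ge1$, let $h_\eu=h/N$. The chain of sub-predictors is
\begin{equation} \label{eq:chain}
    \dot{\hat x}^j(t)=A\hat x^j(t)+\Lambda L^\star C\big(\hat x^{j-1}(t)-\hat x^j(t-h_\eu)\big)
    +\varphi\big(\hat x^j(t),u(t-h+jh_\eu)\big) \;,
\end{equation}
for $j=1,\ldots,N$. We set $\hat x^0=x$, so that the first sub-predictor is driven by $C\hat x^0=y$. The vector
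$L^\star$ is defined below. By a \emph{solution} we mean locally absolutely continuous functions
$x,\hat x^1,\ldots,\hat x^N$ on $[0,\infty)$ that satisfy \eqref{eq:plant} and \eqref{eq:chain} almost everywhere,
where $\hat x^1,\ldots,\hat x^N$ are continuous on $[-h_\eu,\infty)$. We treat all solutions at once, so it does
not matter whether the initial data are prescribed for the predictors or for their errors.

\begin{prob} \label{prob:prediction}
    Choose $N$ and $\lambda\ge1$ so that $\hat x^N(t)-x(t+h)\to0$ as $t\to+\infty$ along every solution, whatever
    the input.
\end{prob}

\subsection{The MID gain}

The gain is defined through the polynomial
\begin{equation} \label{eq:q}
    q(s)=\sum_{i=0}^n\binom ni\frac{n!}{i!}\,s^i \;,
\end{equation}
which is $n!$ times the $n$th Laguerre polynomial evaluated at $-s$. The following fact is classical; its short
proof is included in the appendix.

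\begin{lem} \label{lem:q}
    All roots of $q$ are real and negative. If $\sigma$ is the rightmost one, then $q'\ge0$ on $[\sigma,0]$.
\end{lem}

From now on $\sigma$ denotes this root. The MID gain $L^\star=[l_1^\star,\ldots,l_n^\star]^\top$ of
\cite{rojas2022,rojas2023} is
\begin{equation} \label{eq:L}
    l_k^\star=\sigma^k\eu^{\sigma}\sum_{j=n-k+1}^{n}\sum_{i=1}^{j}(-1)^{n+j+k}\binom{n}{j-i}\binom{j-1}{n-k}
    \frac{\sigma^{i-1}}{(i-1)!} \;.
\end{equation}
We take \eqref{eq:L} as a definition and assume no property of $L^\star$.

\section{Convergence of the high-gain sub-predictors} \label{sec:predictor}

We first rewrite the gain, then bound the linear error dynamics, and finally apply this bound to each member
of the chain.

\subsection{The vector gain as a matrix exponential}

Let $K$ be the delay-free observer gain that places all $n$ poles at $\sigma$:
\begin{equation} \label{eq:K}
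    K_k=\binom nk(-\sigma)^k \;, \quad k=1,\ldots,n \;, \qquad F=A-KC \;.
\end{equation}

\begin{lem} \label{lem:gain}
    We have $(F-\sigma I)^n=0$ and
    \begin{equation} \label{eq:key}
        \eu^{F}K=L^\star \;, \qquad C\eu^{F\theta}K=\eu^{\sigma\theta}p(\theta) \;,
        \quad\text{where}\quad p(\theta)=-\frac{\sigma}{n!}\,q'(\sigma\theta) \;.
    \end{equation}
\end{lem}

By Lemma~\ref{lem:q}, $p$ is nonnegative on $[0,1]$, and its integral there is $(q(0)-q(\sigma))/n!=1$. Hence,
for any $\alpha\in(0,|\sigma|)$,
\begin{equation} \label{eq:mu}
    \mu:=\int_0^1\eu^{\alpha\theta}\,|C\eu^{F\theta}K|\,\rd\theta
    =\int_0^1\eu^{(\alpha+\sigma)\theta}p(\theta)\,\rd\theta<1 \;.
\end{equation}
This inequality takes the place of the dominance theorem. Since $\sigma$ is the only eigenvalue of $F$, the
constants
\begin{equation} \label{eq:G}
    M=\int_0^\infty\eu^{\alpha\theta}\norm{\eu^{F\theta}}\rd\theta \qquad\text{and}\qquad
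    G=M\left(1+\frac{M\norm K}{1-\mu}\right)
\end{equation}
are finite. They depend only on $n$ and $\alpha$.

\subsection{A bound for the linear error dynamics}

Consider the equation
\begin{equation} \label{eq:linear}
    \frac{\rd\varepsilon(\tau)}{\rd\tau}=A\varepsilon(\tau)-L^\star C\varepsilon(\tau-1)+w(\tau) \;,
    \quad \tau\ge0 \;.
\end{equation}
Because $L^\star=\eu^FK$, the substitution
\begin{equation} \label{eq:z}
    \varepsilon(\tau)=z(\tau)+\int_0^1\eu^{F\theta}K\,C\varepsilon(\tau-\theta)\,\rd\theta
\end{equation}
turns \eqref{eq:linear} into $\rd z/\rd\tau=Fz+w$. Because $\mu<1$, a bound on $z$ gives a bound on
$\varepsilon$. The outcome is the following.

\begin{prop} \label{prop:linear}
    Fix $\alpha\in(0,|\sigma|)$ and let $w$ be measurable and locally bounded. Suppose that $\varepsilon$ is
    continuous on $[-1,\infty)$, is locally absolutely continuous on $[0,\infty)$, and satisfies \eqref{eq:linear}
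    almost everywhere. Then
    \[
        \norm{\varepsilon}_T\le c+G\norm w_T \quad\text{for all } T\ge0 \;.
    \]
\end{prop}

\subsection{Cascading the sub-predictors}

We can now prove the main theorem of \cite{rojas2023}, with an explicit threshold for $N$ and a rate.

\begin{thm}[Main result] \label{thm:main}
    Consider the plant \eqref{eq:plant} with $h>0$ under Assumption~\ref{ass:Lipschitz}, and the chain
    \eqref{eq:chain} with $L^\star$ given by \eqref{eq:L}. Fix $\alpha\in(0,|\sigma|)$ and let $G$ be as in
    \eqref{eq:G}. For every integer
    \begin{equation} \label{eq:N}
        N>h\max\left\{1,\sqrt n\,\gamma_\varphi G\right\} \;,
    \end{equation}
    the scalar gain $\lambda=N/h\ge1$ solves Problem~\ref{prob:prediction}. More precisely, for every input and
    every solution there is a constant $c$ such that
    \[
        \norm{\hat x^N(t)-x(t+h)}\le c\,\eu^{-\alpha\lambda t} \;, \quad t\ge0 \;.
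    \]
\end{thm}

\begin{proof}[Proof of the main result]
    Compare each sub-predictor with the plant. For $\tau\ge-1$, put $t=h+\tau/\lambda$ and
    \[
        \varepsilon^j(\tau)=\Lambda^{-1}\big(\hat x^j(t-jh_\eu)-x(t)\big) \;, \quad j=0,\ldots,N \;.
    \]
    For $j\ge1$ and $\tau\ge0$, subtract \eqref{eq:plant} at time $t$ from \eqref{eq:chain} at time
    $t-jh_\eu\ge0$. Since $\Lambda^{-1}A\Lambda=\lambda A$, $C\Lambda=\lambda C$, and $\lambda h_\eu=1$, we find
    that $\varepsilon^j$ satisfies \eqref{eq:linear} with
    $w(\tau)=L^\star C\varepsilon^{j-1}(\tau-1)+g^j(\tau)$, where
    \[
        g^j(\tau)=\lambda^{-1}\Lambda^{-1}\Big[\varphi\big(x(t)+\Lambda\varepsilon^j(\tau),u(t-h)\big)
        -\varphi\big(x(t),u(t-h)\big)\Big] \;.
    \]
    The $i$th entry of the bracket involves only the first $i$ entries of $\Lambda\varepsilon^j(\tau)$. As
    $\lambda\ge1$, its modulus is at most $\gamma_\varphi\lambda^i\norm{\varepsilon^j(\tau)}$. Therefore
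    $\norm{g^j(\tau)}\le\sqrt n\,\gamma_\varphi\lambda^{-1}\norm{\varepsilon^j(\tau)}$.

    We show by induction on $j$ that $\norm{\varepsilon^j}_T$ is bounded in $T$. This holds for
    $\varepsilon^0=0$. If it holds for $\varepsilon^{j-1}$, then
    $\norm{L^\star C\varepsilon^{j-1}(\cdot-1)}_T\le c$ by \eqref{eq:shift}, and Proposition~\ref{prop:linear} gives
    \[
        \norm{\varepsilon^j}_T\le c+\frac{\sqrt n\,\gamma_\varphi G}{\lambda}\norm{\varepsilon^j}_T \;.
    \]
    The coefficient on the right is less than one by \eqref{eq:N}, and $\norm{\varepsilon^j}_T$ is finite. Thus
    $\norm{\varepsilon^j}_T\le c$, which completes the induction. In particular,
    $\norm{\varepsilon^N(\tau)}\le c\,\eu^{-\alpha\tau}$ for $\tau\ge0$. The theorem follows because
    $\Lambda\varepsilon^N(\tau)=\hat x^N(\tau/\lambda)-x(\tau/\lambda+h)$.
\end{proof}

\begin{rem} \label{rem:zero}
    The model of \cite{rojas2023} formally allows $h=0$, but their proof also sets $\lambda=N/h$ and so requires
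    $h>0$. For $h=0$, the linear part of the error equation is the matrix $A-L^\star C$. If this matrix is Hurwitz,
    the proof above works for every $N$, small $\alpha$, and large $\lambda$, with ordinary variation of constants
    in place of Proposition~\ref{prop:linear}. If it is not, convergence fails for all $N$ and $\lambda$: take
    $\varphi=0$ and $\varepsilon^1=\cdots=\varepsilon^{N-1}=0$. The computations of \citet[Section~3.2]{rojas2023},
    which we have not repeated, indicate that the second case occurs at $n=23$.
\end{rem}

\section{Comparison with earlier proofs} \label{sec:discussion}

The only earlier proof of the theorem that we know of is that of \cite{rojas2023}. Besides the high-gain scaling,
which we keep, it relies on four ingredients.
\begin{enumerate}
    \item The characteristic quasipolynomial of \eqref{eq:linear} has $\sigma$ as a dominant root. This comes from
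     Sturm's theorem and the analysis of an integral factorization \citep{rojas2022}.
    \item A linear retarded system whose spectrum lies in the open left half-plane is exponentially stable, and
     hence ISS \citep{pepe2006}.
    \item An ISS system has a gain margin. This is derived from a converse Lyapunov-Krasovskii theorem
     \citep{kankanamalage2017}.
    \item A cascade of ISS time-delay systems is ISS \citep{chaillet2023}.
\end{enumerate}
The last two could be replaced by the fundamental matrix of \eqref{eq:linear} and Gronwall's inequality. That
shortcut would still require locating infinitely many characteristic roots and passing from their location to
the decay of solutions. The present proof omits these steps as well. Its ingredients are Rolle's theorem, one
product of polynomials, and variation of constants for an ordinary differential equation.

Two ideas deserve specific credit. The substitution \eqref{eq:z} is a reduction in the manner of
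\cite{artstein1982}, built on the closed-loop matrix. Together with the condition $\mu<1$, it is the observer
counterpart of the arguments of \cite{cacace2014a} and \cite{zhou2014}. The use of real-rootedness to control the
sign of a polynomial kernel appears, in the frequency domain, in the dominance proof of \cite{balogh2022}.
Lemma~\ref{lem:gain} is what allows the two to be combined.

Other convergence proofs for chains treat the delay of each link as a small perturbation of stable delay-free
error dynamics. Examples are those of \cite{ahmed2012} and, for a different chain, \cite{yu2026}. Applied to
\eqref{eq:chain}, this method needs $A-L^\star C$ to be Hurwitz, which is not a hypothesis of the theorem
(see Remark~\ref{rem:zero}).

We have not tried to make $G$ small, and we do not claim that \eqref{eq:N} improves on the numerical gain margins
of \cite{rojas2023}. For a particular plant, it is better to estimate \eqref{eq:z} entry by entry, as we do next.

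\section{Illustrative example} \label{sec:example}

For $n=2$ we have $q(s)=s^2+4s+2$, so $\sigma=-a$ with $a=2-\sqrt2$. Then $K=[2a,a^2]^\top$ and
\begin{equation} \label{eq:kernels}
    \eu^{F\theta}K=\eu^{-a\theta}\begin{bmatrix}2a-a^2\theta\\ a^2-a^3\theta\end{bmatrix} \;, \qquad
    \eu^{F\theta}\begin{bmatrix}0\\1\end{bmatrix}=\eu^{-a\theta}\begin{bmatrix}\theta\\1+a\theta\end{bmatrix} \;.
\end{equation}
At $\theta=1$ the first vector is $L^\star\approx[0.4612,0.0791]^\top$, the value reported by \cite{rojas2023}.
The density is $p(\theta)=2a-a^2\theta$, with integral $2a-a^2/2=1$.

Take the plant that those authors adapt from \cite{ahmed2012}:
\[
    \varphi_1=0 \;, \qquad \varphi_2=-x_1+0.5\tanh(x_1+x_2)+x_1u \;, \qquad |u|\le0.1 \;, \qquad h=0.25 \;.
\]
Here $g_1^j=0$ and $|g_2^j|\le1.1\lambda^{-2}|\varepsilon_1^j|+0.5\lambda^{-1}|\varepsilon_2^j|$. The two vectors
in \eqref{eq:kernels} are nonnegative on $[0,1]$ and on $[0,\infty)$, respectively. Their integrals over these
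intervals are $[1-l_2^\star/a^2,\;l_1^\star-2l_2^\star/a]^\top$ and $[1/a^2,\;2/a]^\top$. In the induction step,
the proof of Proposition~\ref{prop:linear}, applied to each entry, thus gives
\[
    \|\varepsilon_i^j\|_T\le c+G_i\|g_2^j\|_T \;, \quad i=1,2 \;, \qquad\text{with}\quad
    G_1\to\frac1{l_2^\star} \;, \quad G_2\to\frac{l_1^\star}{l_2^\star} \quad\text{as } \alpha\to0 \;.
\]
The induction therefore closes, for small $\alpha$, whenever
$1.1\lambda^{-2}+0.5\,l_1^\star\lambda^{-1}<l_2^\star$. For $N=2$ and $\lambda=8$ the left-hand side is below
$0.047$, so two sub-predictors suffice. The criterion of \cite{rojas2023}, which uses only a Lipschitz constant,
asks for five.

\section{Conclusions}

The MID gain of a delayed chain of integrators has the form $\eu^{F}K$, and the equation $q(\sigma)=0$ says that
the kernel $C\eu^{F\theta}K$ has unit mass once the factor $\eu^{\sigma\theta}$ is removed. These two observations
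give a self-contained time-domain proof that the chain of sub-predictors converges for every globally Lipschitz
triangular plant with a positive constant input delay, provided the chain is long enough.

\appendix

\section{Proofs}

\begin{proof}[Proof of Lem.~\ref{lem:q}]
    Let $f(s)=s^n\eu^s$, so that $f^{(n)}(s)=q(s)\eu^s$ by Leibniz's rule. For $k<n$, the derivative $f^{(k)}$
    vanishes at $0$ and tends to zero at $-\infty$. If it has $k$ distinct negative zeros, then $f^{(k+1)}$ has
    $k+1$ by Rolle's theorem. Starting from $k=0$, we obtain $n$ distinct negative roots $s_i\le\sigma$ of the
    monic polynomial $q$. On $[\sigma,0]$, $q(s)=\prod_i(s-s_i)$ is a product of nonnegative increasing factors,
    so $q'\ge0$ there.
\end{proof}

\begin{proof}[Proof of Lem.~\ref{lem:gain}]
    Identify $v\in\RE^n$ with the polynomial $v(s)=v_1s^{n-1}+\cdots+v_n$. Then $(Av)(s)=sv(s)-v_1s^n$ and
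    \[
        K(s)=(s-\sigma)^n-s^n=-\sum_{i=0}^{n-1}\binom ni\sigma^{n-i}(s-\sigma)^i \;.
    \]
    Hence $(Fv)(s)=sv(s)-v_1(s-\sigma)^n$; that is, $F$ is multiplication by $s$ modulo $(s-\sigma)^n$. It follows
    that $(F-\sigma I)^n=0$ and that $\eu^{F\theta}$ is multiplication by
    $\eu^{\sigma\theta}\sum_{i<n}\theta^i(s-\sigma)^i/i!$ modulo $(s-\sigma)^n$. Multiplying the two sums gives
    \[
        (\eu^{F\theta}K)(s)=-\eu^{\sigma\theta}\sum_{j=1}^n(s-\sigma)^{j-1}
        \sum_{i=1}^j\binom n{j-i}\sigma^{n-j+i}\frac{\theta^{i-1}}{(i-1)!} \;.
    \]
    The coefficient of $s^{n-k}$ in $(s-\sigma)^{j-1}$ is $\binom{j-1}{n-k}(-\sigma)^{j-1-n+k}$ if $j>n-k$, and
    zero otherwise. So the $k$th entry of $\eu^{F\theta}K$ is
    \[
        \sigma^k\eu^{\sigma\theta}\sum_{j=n-k+1}^n\sum_{i=1}^j(-1)^{n+j+k}\binom n{j-i}\binom{j-1}{n-k}
        \frac{(\sigma\theta)^{i-1}}{(i-1)!} \;.
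    \]
    For $\theta=1$ this is \eqref{eq:L}. For $k=1$ only $j=n$ remains, and by \eqref{eq:q},
    \[
        C\eu^{F\theta}K=-\sigma\eu^{\sigma\theta}\sum_{i=1}^n\binom ni\frac{(\sigma\theta)^{i-1}}{(i-1)!}
        =-\frac{\sigma}{n!}\,\eu^{\sigma\theta}q'(\sigma\theta) \;.
    \]
    This proves \eqref{eq:key}.
\end{proof}

\begin{proof}[Proof of Prop.~\ref{prop:linear}]
    Define $z$ by \eqref{eq:z}, that is,
    $z(\tau)=\varepsilon(\tau)-\int_{\tau-1}^\tau\eu^{F(\tau-s)}KC\varepsilon(s)\,\rd s$. For almost every
    $\tau\ge0$,
    \[
        \frac{\rd z}{\rd\tau}=\frac{\rd\varepsilon}{\rd\tau}-KC\varepsilon(\tau)+\eu^FKC\varepsilon(\tau-1)
        -F\big(\varepsilon(\tau)-z(\tau)\big)=Fz(\tau)+w(\tau) \;,
    \]
    by \eqref{eq:linear}, $\eu^FK=L^\star$, and $F=A-KC$. Thus
    $z(\tau)=\eu^{F\tau}z(0)+\int_0^\tau\eu^{F\theta}w(\tau-\theta)\,\rd\theta$. Since
    $\eu^{\alpha\tau}\norm{\eu^{F\tau}}$ is bounded,
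    \[
        \norm z_T\le c+M\norm w_T \;.
    \]
    Now take weighted norms in \eqref{eq:z}, once after multiplying by $C$ and once as it stands. With
    \eqref{eq:shift} applied to $f=C\varepsilon$, this gives
    \[
        \norm{C\varepsilon}_T\le c+\norm z_T+\mu\norm{C\varepsilon}_T \;, \qquad
        \norm\varepsilon_T\le c+\norm z_T+M\norm K\norm{C\varepsilon}_T \;.
    \]
    By \eqref{eq:mu}, the first inequality yields $\norm{C\varepsilon}_T\le c+\norm z_T/(1-\mu)$. Substituting
    this and the bound on $\norm z_T$ into the second gives $\norm\varepsilon_T\le c+G\norm w_T$.
\end{proof}

\end{document}
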